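# A Kernel Independent Regularity Theory for Derivative Free Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative free total variation regularization replaces the total variation by a double integral of Bourgain–Brezis–Mironescu type. For the kernels common in imaging this integral is finite for every integrable function, so finite energy carries no information on edges. We prove that De Giorgi's regularity theorem nevertheless holds for all radially nonincreasing kernels, with constants independent of the kernel. A flat minimizing set is a Lipschitz subgraph if the forcing term is Lipschitz, and a $C^{1,\gamma}$ subgraph if it is $C^{1,\gamma}$. Both conclusions are optimal. In dimensions up to seven it follows that the level sets of the denoised images are uniformly regular and that their normals converge to those of the Rudin–Osher–Fatemi minimizer. For fractional minimal surfaces we obtain one flatness threshold for all orders in $(0,1)$.

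## 1 Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded open set with $C^1$ boundary, $f^\delta\in L^\infty(\Omega)$ an image and $\alpha>0$. The model of Rudin, Osher and Fatemi [ROF] restores $f^\delta$ by the minimizer $f$ of
$$\mathcal F(u)=\frac12\int_\Omega (u-f^\delta)^2\,dx+\alpha|Du|(\Omega).$$
The level sets $\{f>t\}$ solve prescribed mean curvature problems. By the theory of De Giorgi, Simons and Federer, their boundaries are $C^{1,\gamma}$ hypersurfaces when $N\le7$ [Giu, Mag]. Much of what is known about edges in this model rests on that fact, see for instance [CCN].

Pontow and Scherzer [PS] studied the derivative free functionals
$$\mathcal F_n(u)=\frac12\int_\Omega (u-f^\delta)^2dx+\alpha\mathcal R_n(u),\qquad \mathcal R_n(u)=\frac1{K_{1,N}}\int_\Omega\int_\Omega\frac{|u(x)-u(y)|}{|x-y|}\varphi_n(x-y)\,dx\,dy ;$$
see also [AK]. Here $K_{1,N}$ is the mean of $|z_N|$ over the unit sphere. The functions $\varphi_n\ge0$ are radially nonincreasing, and
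$$\int_{\mathbb R^N}\varphi_n=1,\qquad \int_{|z|>\ell_n}\varphi_n\to0\quad\text{for some }\ell_n\to0. \tag{1}$$
Using [BBM, Dav, Po2], they showed that the minimizers $f_n$ of $\mathcal F_n$ converge to $f$ in $L^1$, and they interpreted total variation denoising as a bilateral filter.

We ask whether this filter also reproduces the regular level sets of the total variation model. The energy gives no reason to expect it. If $\varphi_n$ is bounded and $N\ge2$, then $\mathcal R_n$ is continuous on $L^1$, and every measurable set has finite energy. A general kernel can behave like an operator of order two at some scales and like one of order zero at others.

Our main result is that De Giorgi's theorem is insensitive to all of this. Its simplest form reads as follows.

*For $N\ge2$ and $0<\gamma<1$ there are $\eta,C>0$ with the following property. Let $k\ge 0$ be any radially nonincreasing function that vanishes outside $B_{1/8}$ and satisfies $0<\int|z|k<\infty$. Suppose that $E$ minimizes $\int_E\int_{E^c}k(x-y)$ in $B_4$ and is $\eta$-flat there. Then $\partial E\cap B_{1/4}$ is given by the graph of a function with $C^{1,\gamma}$ norm at most $C$.*

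Theorems 9 and 11 also allow forcing terms and kernels of unbounded support. Theorem 14 applies them to every sequence (1). For locally Lipschitz data and $N\le7$, all level sets of $f_n$ are, for large $n$, Lipschitz subgraphs in interior balls whose radius does not depend on $n$. For $N\ge8$ we bound the size of the exceptional set. Corollary 15 shows that, for $N\le 7$, the normals and the measures $|Df_n|$ converge.

The closest earlier results concern the kernels $|z|^{-N-q}$. Caffarelli, Roquejoffre and Savin [CRS] proved that flat minimizers are $C^{1,\gamma}$ for each fixed $q\in(0,1)$. Caffarelli and Valdinoci [CV] made the flatness threshold uniform for $q\in[q_0,1)$, where $q_0>0$. Corollary 13 removes the dependence on $q_0$. The application to denoising in [NO] and the recent works [DSVV, Xu] also deal with kernels of fractional type. For more general kernels, Cinti, Serra and Valdinoci [CSV] proved $BV$ estimates and, in low dimensions, flatness in measure. They assume bounds on two derivatives of the kernel, and their constants depend on it. Minimizers for integrable kernels are studied in [MRT]. The uniform estimates of [GMP] concern energies that contain the classical perimeter. We know of no earlier regularity theorem of De Giorgi type that covers the disc kernel of [PS].

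The central idea is to split the kernel, at every scale, into a short range and a long range part. If the short range part dominates, the set behaves like a classical surface of bounded mean curvature. If the long range part dominates, it yields a strict comparison principle between the set and its translates. In both cases the set is monotone in a cone of directions to a higher precision than before, and the losses in the cone and in the domain are summable. Passing from approximate to exact monotonicity is a strategy due to Caffarelli [Caf]. Other borrowed devices are credited where they occur. We do not treat non-radial kernels, regularity at $\partial\Omega$, or higher derivatives.

**Notations.** Throughout, $N\ge2$ and $x=(x',x_N)$. Open balls in $\mathbb R^N$ and $\mathbb R^{N-1}$ are written $B_r(x)$ and $B'_r(x')$, and the centre $0$ is omitted. The Lebesgue measure of $A$ is $|A|$, and $[\,\cdot\,]_\gamma$ is the Hölder seminorm. The constants $c,C>0$ depend only on $N$ unless stated otherwise.

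Each measurable set $E$ is modified on a null set so that an open ball which meets $E$, or $E^c$, meets it in positive measure. We call $E$ *$\eta$-flat in $B_r(q)$ with normal $\nu$*, where $|\nu|=1$, if
$$(x-q)\cdot\nu\le\eta r\ \text{ on }\overline E\cap B_r(q),\qquad (x-q)\cdot\nu\ge-\eta r\ \text{ on }\overline{E^c}\cap B_r(q).$$

## 2 Variational Analysis

A *kernel* is a radially nonincreasing function $k\ge0$ with $0<\int\min\{1,|z|\}k<\infty$. Put
$$I(A,B)=\int_A\int_Bk(x-y)\,dy\,dx,\qquad P(E;V)=I(E\cap V,E^c)+I(E\setminus V,E^c\cap V).$$
Let $U$ be open and $g\in L^\infty_{\rm loc}(U)$. We call $E$ a *minimizer in $U$ with forcing $g$* if, for every open $V\Subset U$, we have $P(E;V)<\infty$ and
$$P(E;V)-\int_{E\cap V}g\le P(F;V)-\int_{F\cap V}g\qquad\text{whenever }F\setminus V=E\setminus V.$$

Let $k_s=c_Ns^{-N-1}\chi_{B_s}$, where $c_N=(N+1)/|B_1'|$, so that $\int k_s(z)(z_N)_+dz=1$. By the layer cake formula, each kernel can be written almost everywhere as
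$$k=\int_0^\infty k_s\,d\mu(s),\qquad\text{with}\quad\int\min\{1,s^{-1}\}\,d\mu<\infty .$$
We identify $k$ with the measure $\mu$. We call $\mu$ *normalized* if it is a probability measure, and *of range $r$* if it is concentrated on $(0,r]$.

If $E$ is a minimizer with forcing $g$, then $E^c$ is one with forcing $-g$. The set $E/r$ is a minimizer for the image of $\mu$ under $s\mapsto s/r$, with forcing $rg(r\,\cdot)$. We may also multiply $\mu$ and $g$ by the same positive number.

The kernel belonging to $\varphi_n$ is $k^{(n)}=2\varphi_n/(K_{1,N}|z|)$. Its measure $\mu_n$ is normalized, because $\int k^{(n)}(z_N)_+=1$. At least half of the mass of $|z|k_s$ lies outside $B_{s/2}$, so
$$\mu_n((r,\infty))\le2\int_{|z|>r/2}\varphi_n. \tag{2}$$

We first recall the standard reduction to level sets, compare [Cha].

**Lemma 1.** *We have $\|f_n\|_\infty\le\|f^\delta\|_\infty$. For every $t$, the set $\{x\in\Omega:f_n(x)>t\}$ is a minimizer in $\Omega$ for $\mu_n$ with forcing $(f^\delta-t)/\alpha+k^{(n)}*\chi_{\Omega^c}$.*

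*Proof.* The bound follows by truncation. The function $p=(f^\delta-f_n)/\alpha$ is a subgradient of the seminorm $\mathcal R_n$ at $f_n$. Hence $\int pu\le\mathcal R_n(u)$ for all $u\in L^2(\Omega)$, with equality for $u=f_n$. By the coarea formula, equality holds for $u=\chi_{\{f_n>t\}}$ for almost every $t$, and then for every $t$ by Fatou's lemma.

Thus $\{f_n>t\}$ minimizes $\mathcal R_n(\chi_F)-\int_Fp$ among $F\subset\Omega$. It also minimizes $\int_F(t-f_n)/\alpha$, and therefore the sum of the two. Finally $\mathcal R_n(\chi_F)=I(F,\Omega\setminus F)$, and the convolution accounts for the interaction with $\Omega^c$. □

Let $I_s$ be the interaction defined by $k_s$, and let $H_s[E]=k_s*(1-2\chi_E)$. Then
$$|H_s[E]|\le Cs^{-1},\qquad \operatorname{Lip}H_s[E]\le Cs^{-2}. \tag{3}$$
For $A\subset E$ with $A\Subset U$, comparing a minimizer $E$ with $E\setminus A$ gives
$$\int D_s(A)\,d\mu(s)\le\int_Ag,\qquad\text{where }D_s(A):=I_s(A,E^c)-I_s(A,E\setminus A). \tag{4}$$
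Note that $D_s(A)=\int_AH_s[E]+I_s(A,A)\ge\int_AH_s[E]$. This lets us move a part of the kernel into the forcing.

**Lemma 2.** *Let $E$ be a minimizer for $\mu=\mu'+\mu''$ with forcing $g$, where $\mu'\neq0$ and $\mu''$ vanishes near $0$. Then $E$ is a minimizer for $\mu'$ with forcing $g-\int H_s[E]\,d\mu''$.*

*Proof.* By the last inequality, (4) holds for the new kernel and forcing, and so does its counterpart for $E^c$. Hence, for any competitor $F$, the new energy of $E$ is at most that of $E\cap F$ and that of $E\cup F$. Now use $P(E\cap F;V)+P(E\cup F;V)\le P(E;V)+P(F;V)$. □

The next lemma is a form of the nonlocal calibrations of Cabré [Cab] and Pagliari [Pag].

**Lemma 3.** *Let $A\subset E$ be bounded. Let $\zeta(x,y)=-\zeta(y,x)\in[-1,1]$ satisfy $\zeta(x,y)=-1$ whenever $x\in A$, $y\in E\setminus A$ and $|x-y|<s$. Put $h_s(x)=\int k_s(x-y)\zeta(x,y)\,dy$. Then*
$$D_s(A)=\int_Ah_s+\int_A\int_{E^c}k_s(x-y)\,(1-\zeta(x,y))\,dy\,dx\ \ge\ \int_Ah_s. \tag{5}$$
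*Suppose that $\zeta(x,y)=\operatorname{sgn}(\psi(y)-\psi(x))$ with $\psi(x)=x_N-v(x')$. Then $h_s(x)=H_s[\{\psi<\psi(x)\}](x)$, and*
$$|h_s(x)|\le C\sup_{B'_s(x')}|D^2v|. \tag{6}$$
*If $v=\eta\phi$ for a fixed quadratic polynomial $\phi$, then $h_s(x)=-\eta\Delta\phi+O(\eta^2)$ as $\eta\to0$, uniformly for $s\le1$ and bounded $x'$.*

*Proof.* Split $\int_Ah_s$ according to whether $y$ lies in $A$, $E\setminus A$ or $E^c$. The first part vanishes by antisymmetry, which gives (5).

For the special $\zeta$, the number $h_s(x)$ is $-2c_Ns^{-N-1}$ times the signed volume, inside $B_s(x)$, between the level surface of $\psi$ through $x$ and its tangent plane. This gives (6). If $v=\eta\phi$, the vertical segments between the two surfaces over $B'_{(1-O(\eta))s}(x')$ lie inside $B_s(x)$. So the signed volume is $\frac\eta2\int_{B_s'}D^2\phi\,z'\cdot z'\,dz'+O(\eta^2s^{N+1})$, and the last assertion follows. □

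We need the Euler–Lagrange inequality in the viscosity sense, as in [CRS, Cab].

**Lemma 4.** *Let $E$ be a minimizer in $U$ for a finite $\mu$ with continuous forcing $g$. Let $x\in\overline E\cap U$. Suppose that $E\cap B_\rho(x)\subset\{y_N\le v(y')\}$ for some $\rho>0$ and some $v\in C^2$ with $v(x')=x_N$. Then $s\mapsto H_s[E](x)$ is $\mu$-integrable, and $\int H_s[E](x)\,d\mu\le g(x)$.*

*Proof.* By (3) and (6), $H_s[E](x)$ is bounded below in $s$. Put $\psi(y)=y_N-v(y')-|y'-x'|^2$ and $A_t=E\cap B_\rho(x)\cap\{\psi>-t\}$. These sets have positive measure and shrink to $x$ as $t\downarrow0$.

Fix $s_0<\rho/2$. For $s\le s_0$ and small $t$, Lemma 3 gives $D_s(A_t)\ge-C(v)|A_t|$. For $s>s_0$ we use $D_s(A_t)\ge\int_{A_t}H_s[E]$. Dividing (4) by $|A_t|$ and letting $t\to0$ yields
$$\int_{s>s_0}H_s[E](x)\,d\mu\le g(x)+C(v)\,\mu((0,s_0]).$$
Now let $s_0\to0$. □

The following density estimate for thin caps requires no lower bound on the kernel.

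**Lemma 5.** *There is $M_0=M_0(N)\ge4$ with the following property. Let $E$ be a minimizer in $U$ for a normalized $\mu$ of range $\rho\le R/M_0$, with $|g|\le1/R$. Let $B=B_R(p)$, and let $A\subset E\cap B$ satisfy $A\Subset U$ and $\operatorname{dist}(A,(E\cap B)\setminus A)\ge\rho$.*

1. *The set of pairs $(x,y)\in A\times(B\setminus A)$ with $|y-x|<\rho$ and $(y-x)\cdot(x-p)>0$ has measure at most $C\rho^{N+1}|A|/R$.*
2. *If $|A\cap B_{R-2M_0\rho^2/R}(p)|>0$, then $|A|\ge c\rho^{N+1}/R$.*

*Proof.* Let $p=0$. For $0\le t'\le t\le R/2$ put $A_t=A\cap B_{R-t}$, $a(t)=|A_t|$ and
$$J_r(t,t')=r^{-N-1}\big|\{(x,y)\in A_t\times(B_{R-t'}\setminus A):\ |y-x|<r,\ (y-x)\cdot x>0\}\big|.$$
We prove three estimates for $J$.

First, apply Lemma 3 to $A_t$ with
$$\zeta(x,y)=\operatorname{sgn}(|x|-|y|)\min\{1,2|x+y|/R\}.$$
This is allowed for $s\le\rho$. Indeed, if $x\in A_t$, $y\in E\setminus A_t$ and $|x-y|<s$, then $|y|\ge R-t>|x|$ and $|x+y|\ge R/2$.

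Let $z\in B_s$. If $2|x\cdot z|>s^2$, the signs in $\zeta(x,x\pm z)$ are opposite, so $|\zeta(x,x+z)+\zeta(x,x-z)|\le4s/R$. The other $z$ fill a fraction at most $C\min\{1,s/|x|\}$ of $B_s$, and for them $|\zeta(x,x\pm z)|\le C(|x|+s)/R$. Hence $|h_s|\le C/R$. The pairs counted in $J_s(t,0)$ satisfy $y\notin E$ and $\zeta\le0$. So (4) and (5) give
$$\int J_s(t,0)\,d\mu(s)\le Ca(t)/R. \tag{7}$$

Second, we subdivide segments, as in [BBM, EO]. Let $m\in\mathbb N$, and let $(x,x+mz)$ be counted in $J_{ms}(t,t)$. All points $x+iz$ with $0\le i\le m$ lie in $B_{R-t}$, and $z\cdot(x+iz)>0$. So one of the $m$ pairs $(x+iz,x+(i+1)z)$ is counted in $J_s(t,t)$. A change of variables gives $J_{ms}(t,t)\le J_s(t,t)$. Choosing $m=\lceil r/s\rceil$, we obtain
$$J_r(t,t)\le2^{N+1}J_s(t,t)\qquad\text{for } r\ge s. \tag{8}$$
Assertion 1 follows from (7) and (8) with $t=0$.

Third, suppose that $0<\tau\le r$, $r^2\le R\tau/2$ and $t+\tau\le R/2$. For $x\in B_{R-t-\tau}\setminus\{0\}$, the set $\{y\in B_r(x):0<(y-x)\cdot x/|x|<\tau/2\}$ lies in $B_{R-t}$. Its measure is at least $2c_1\tau r^{N-1}$, with $c_1=c_1(N)>0$. Removing $A_t$ from it, we see that
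$$a(t)\le c_1\tau r^{N-1}\quad\Longrightarrow\quad J_r(t+\tau,t)\ge c_1\tau r^{-2}a(t+\tau). \tag{9}$$

We now run a De Giorgi iteration. Put $\rho_i=2^{-i}\rho$, $\tau_i=M_0\rho\rho_i/R$, $t_0=0$ and $t_{i+1}=t_i+\tau_i$. Then $t_i\uparrow t_\infty=2M_0\rho^2/R\le R/2$. Consider the inequality
$$a(t_i)\le c_1\tau_i\rho_i^{N-1}. \tag{10}$$
For assertion 2 it suffices to show that (10) for $i=0$ implies $a(t_\infty)=0$.

Suppose that (10) holds and $\mu((0,\rho_i])\ge2^{-i}$. By (7)–(9),
$$\frac{c_1M_0}R\,a(t_{i+1})\le2^{-i}J_{\rho_i}(t_i,t_i)\le\frac CR\,a(t_i).$$
For large $M_0$ this gives $a(t_{i+1})\le2^{-N}a(t_i)$, and so (10) holds for $i+1$. If this continues forever, then $a(t_\infty)=0$.

Otherwise there is a first $i\ge1$ with $\mu((0,\rho_i])<2^{-i}$. For this $i$, (10) holds and $\mu((\rho_i,2\rho_i])\ge2^{-i}$. Apply (9) with $r=s\in(\rho_i,2\rho_i]$, and (7) with $t=t_{i+1}$:
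$$\frac{c_1M_0}{4R}\,a(t_{i+1})\le\int J_s(t_{i+1},0)\,d\mu\le\frac CR\,a(t_{i+1}).$$
For large $M_0$ this forces $a(t_{i+1})=0$. □

In particular, let $\mu$ be normalized and of range $r/M_0$, and let $|g|\le1/r$. Taking $A=E\cap B_r(x)$ gives
$$|E\cap B_r(x)|\ge cr^N\qquad\text{if }x\in\overline E\text{ and }B_r(x)\Subset U. \tag{11}$$

Next we improve flatness down to the range of the kernel. As in [Sav, CRS], we pass to the limit in vertically stretched sets. Lemma 5 takes the place of a Harnack inequality.

**Proposition 6.** *There is $\eta_0=\eta_0(N)>0$ with the following property. Let $E$ be a minimizer in $B_R(q)$ for a normalized $\mu$ of range $r\le R$, with $R|g|\le\eta_0^2$ and $q\in\partial E$. If $E$ is $\eta_0$-flat in $B_R(q)$, then it is $C(r/R)^{1/2}$-flat in $B_r(q)$.*

*Proof.* It suffices to find $\theta,\eta_0\in(0,1)$ for which the following holds. If $\eta\le\eta_0$, the range is $\eta_0$, $|g|\le\eta_0\eta$, $0\in\partial E$ and $E$ is $\eta$-flat in $B_1$, then $E$ is $\theta^{1/2}\eta$-flat in $B_\theta$. One then iterates at the scales $\theta^lR$ as long as $\eta_0\theta^lR\ge r$.

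Suppose that this fails for every $\eta_0$, with the $\theta$ fixed at the end of the proof. We get counterexamples $E_j$ with normal $e_N$, flatness $\eta_j\to0$, ranges tending to $0$, and $\|g_j\|_\infty=o(\eta_j)$. Along a subsequence, the compact sets
$$\{(x',x_N/\eta_j):\ x\in\overline{E_j},\ |x'|\le\tfrac12,\ |x_N|\le2\eta_j\}$$
converge in the Hausdorff distance to a set $S^+$. The same construction with $\overline{E_j^c}$ gives a set $S^-$. Put
$$w^+(x')=\max\{t:(x',t)\in S^+\},\qquad w^-(x')=\min\{t:(x',t)\in S^-\}.$$
Then $w^+$ and $-w^-$ are upper semicontinuous, and $-1\le w^-\le w^+\le1$.

*Step 1: $w^+$ and $-w^-$ are subharmonic in $B'_{1/2}$.* Suppose that a quadratic polynomial $\phi$ with $\Delta\phi<0$ touches $w^+$ locally from above at $x_0'$. After a small perturbation we have $\Delta\phi<0$, $\phi(x_0')<w^+(x_0')$, and $\phi>w^+$ on a small annulus $\rho/2\le|x'-x_0'|\le\rho$. For large $j$, the set
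$$A_j=E_j\cap B_1\cap\{|x'-x_0'|<\rho,\ x_N>\eta_j\phi(x')\}$$
has positive measure and lies in $\{|x'-x_0'|<\rho/2,\ x_N\le\eta_j\}$. Lemma 3 gives $D_s(A_j)\ge\frac12\eta_j|\Delta\phi||A_j|$ for all $s$ within the range. This contradicts (4). The argument for $-w^-$ is symmetric.

*Step 2: a volume bound.* Let $|x_0'|\le1/8$, $0<r\le1/8$, $b\ge-1$, $\beta>0$ and $w^+(x_0')>b+\beta$. We claim that, for large $j$,
$$|E_j\cap\{|x'-x_0'|<r,\ \eta_jb<x_N\le\eta_j\}|\ge c(\beta)\,\eta_jr^{N-1}. \tag{12}$$
Let $B$ be the ball of radius $R=r^2/(4\eta_j)$ with lowest point $(x_0',\eta_jb)$, and let $A=E_j\cap B\cap\{x_N\le\eta_j\}$. Then $A$ is contained in the set in (12), and the rest of $E_j\cap B$ lies outside $B_1$. Choose $\rho=r(\beta/(16M_0))^{1/2}$, so that $2M_0\rho^2/R=\beta\eta_j/2$.

There are points of $\overline{E_j}\cap B_1$ of height at least $\eta_j(b+\beta)$ whose horizontal parts tend to $x_0'$. Their distance from the centre of $B$ is at most $R-\beta\eta_j+o(\eta_j)$. So Lemma 5(2) gives (12). The symmetric statement holds for $E_j^c$ and $w^-$.

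*Step 3: $w^+=w^-$ almost everywhere in $B'_{1/8}$.* Otherwise there are $-1\le a<b\le1$ and $\beta>0$ such that
$$Y=B'_{1/8}\cap\{w^-<a-\beta,\ w^+>b+\beta\}$$
has positive measure. For small $r$, choose at least $c|Y|r^{1-N}$ disjoint balls $B_r'(x_l')$ with centres in $Y$. Consider the pairs $x\in E_j$, $y\notin E_j$ that lie over the same one of these balls and satisfy $\eta_jb<x_N\le\eta_j$ and $-\eta_j\le y_N<\eta_ja$. By Step 2 they have measure at least $c(\beta)|Y|\eta_j^2r^{N-1}$ for large $j$.

Now let $B=B_R(p)$ have radius $R=1/(24\eta_j)$ and lowest point $(0,-2\eta_j)$. Let $A=E_j\cap B\cap\{x_N\le\eta_j\}$. Then $A\subset B_{3/4}$, $|A|\le C\eta_j$, and $B$ contains $\{|x'|\le1/4,\ |x_N|\le\eta_j\}$. For small $r$ and large $j$, all of our pairs satisfy $|x-y|<3r$ and
$$(y-x)\cdot(x-p)\ge(b-a)/48-r>0.$$
By Lemma 5(1) with $\rho=3r$, their measure is at most $C\eta_j^2r^{N+1}$. This is a contradiction for small $r$.

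*Conclusion.* By Step 1, $w^+$ is at most its means over small balls, and $w^-$ is at least its means. By Step 3 these means agree in $B'_{1/8}$. Hence $w^+=w^-=:w$ is harmonic there, with $|w|\le1$ and $w(0)=0$. Therefore
$$x_N-\eta_j\nabla w(0)\cdot x'\le\eta_j(C\theta^2+o(1))\qquad\text{on }\overline{E_j}\cap B_\theta,$$
and the corresponding lower bound holds on $\overline{E_j^c}\cap B_\theta$. If $\theta<1/16$ is chosen with $C\theta^2<\theta^{3/2}$, then $E_j$ is not a counterexample for large $j$. □

We close this section with a compactness lemma. It relies on the following known results.

**Theorem 7.** *Let $k^j$ be normalized kernels whose ranges tend to $0$. For a ball $B$ put $\mathcal R^j(u;B)=\frac12\int_B\int_Bk^j(x-y)|u(x)-u(y)|\,dx\,dy$.*

1. *[Dav] If $u\in BV(B)$, then $\mathcal R^j(u;B)\to|Du|(B)$.*
2. *[Po1, Po2] If $\|u_j\|_{L^1(B)}+\mathcal R^j(u_j;B)$ is bounded, then $(u_j)$ is relatively compact in $L^1(B)$. If $u_j\to u$ in $L^1(B)$, then $|Du|(B)\le\liminf\mathcal R^j(u_j;B)$.*
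3. *[Giu] Let $E$ locally minimize the classical perimeter in $\mathbb R^N$, with $\partial E\ne\emptyset$. If $N\le7$, then $E$ is a half-space. If $N\ge8$, then $\partial E$ is smooth outside a closed set that is $\mathcal H^p$-null for every $p>N-8$.*

Call $E$ *$\kappa$-admissible* if it is a minimizer in $B_{1/\kappa}$ for a normalized $\mu$ and a forcing $g$ with
$$\mu((\kappa,\infty))+\|g\|_\infty+\operatorname{Lip}g\le\kappa.$$

**Lemma 8.** *Let $E_j$ be $\kappa_j$-admissible, with $\kappa_j\to0$. Then a subsequence converges in $L^1_{\rm loc}$ to a local minimizer $E$ of the classical perimeter in $\mathbb R^N$. Along it, limits of points of $\overline{E_j}$ lie in $\overline E$, and limits of points of $\overline{E_j^c}$ lie in $\overline{E^c}$.*

*Proof.* By Lemma 2 and (3), we may assume that the kernels $k^j$ are normalized and of range $\sqrt{\kappa_j}$, and that $\|g_j\|_\infty\to0$. Comparison with $E_j\setminus B_R$ bounds the energy in each $B_R$. So Theorem 7(2) gives a limit $E$ of locally finite perimeter. The assertion on limit points follows from (11).

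Let $F$ have locally finite perimeter, with $F\triangle E\Subset B_R$. Take a radially nonincreasing $\vartheta\in C_c^\infty$ with $\vartheta=1$ on $B_R$. Put $u_j=\vartheta\chi_F+(1-\vartheta)\chi_{E_j}$ and $e_j(u)(x)=\frac12\int k^j(x-y)|u(x)-u(y)|\,dy$. The level sets of $u_j$ are competitors for $E_j$, so the coarea formula gives $\int(e_j(\chi_{E_j})-e_j(u_j))\le o(1)$. Moreover
$$e_j(u_j)\le\vartheta e_j(\chi_F)+(1-\vartheta)e_j(\chi_{E_j})+\int k^j(\cdot-y)\,|\vartheta(\cdot)-\vartheta(y)|\,|\chi_F-\chi_{E_j}|(y)\,dy.$$
For large $j$, the last term involves only points $y$ with $\chi_F(y)=\chi_E(y)$. Its integral therefore tends to $0$. Hence $\int\vartheta e_j(\chi_{E_j})\le\int\vartheta e_j(\chi_F)+o(1)$.

Write $\vartheta=\int_0^1\chi_{\{\vartheta>t\}}dt$. Apply Theorem 7(2) on the balls $\{\vartheta>t\}$ and Theorem 7(1) on slightly larger balls. This yields $\int\vartheta\,d|D\chi_E|\le\int\vartheta\,d|D\chi_F|$, so $E$ is a local minimizer. □

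## 3 Regularity of Flat Minimizers

So far we have no information below the range of the kernel. We now obtain it. The strength of a kernel at the scale $\rho$ is measured by
$$\Lambda(\rho)=\int\min\{s^{-2},\rho^{-2}\}\,d\mu(s).$$

### 3.1 The Lipschitz Case

**Theorem 9.** *There are $\varepsilon_*>0$ and $C$, depending only on $N$, with the following property. Let $0<\varepsilon\le\varepsilon_*$, and let $E$ be a minimizer in $B_4$ for an arbitrary kernel, with forcing $g$. Suppose that $E$ is $\varepsilon^{11}$-flat in $B_4$ with normal $e_N$, and that*
$$\operatorname{Lip}g+\int_{s>1/8}s^{-2}\,d\mu\le\varepsilon^2\Lambda(\varepsilon^6). \tag{13}$$
*Then, up to a null set, $E$ coincides in $B_1'\times(-1,1)$ with $\{x_N<w(x')\}$, where $\operatorname{Lip}w\le C\varepsilon$.*

*Proof.* Let $\vartheta:(0,\infty)\to[0,1]$ be a fixed smooth function that equals $1$ on $(0,1/7]$ and $0$ on $[1/4,\infty)$. Move $(1-\vartheta)\mu$ into the forcing by Lemma 2. By (13), this reduces $\Lambda(\varepsilon^6)$ by at most one half. In view of (3), we may therefore assume that
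$$\mu\text{ has range }1/4,\qquad\operatorname{Lip}g\le C\varepsilon^2\Lambda,\quad\text{where }\Lambda:=\Lambda(\varepsilon^6). \tag{14}$$

A constant $M=M(N)\ge40$ is fixed below, and $\varepsilon_*$ is chosen after it. Put
$$\varepsilon_i=2^{-i}\varepsilon,\qquad r_i=\varepsilon_i^9,\qquad\sigma_i=\varepsilon_i^{10},\qquad L_0=0,\qquad L_{i+1}=L_i+M\varepsilon_i.$$
Then $L_i\le2M\varepsilon\le\min\{1/4,\eta_0/2\}$. Let $R_0=3$, $R_1=2$ and $R_{i+1}=R_i-2\varepsilon_i$ for $i\ge1$, so that $R_i\ge1$. Let $Z_i=\{|x'|\le R_i,\ |x_N|\le1\}$. We prove by induction that
$$x_N-y_N\le L_i|x'-y'|+\sigma_i\qquad\text{for all }x\in\overline E\cap Z_i,\ y\in\overline{E^c}\cap Z_i. \tag{$P_i$}$$
Flatness gives $(P_0)$. The theorem follows on letting $i\to\infty$.

Assume $(P_0),\dots,(P_i)$, and suppose that $\bar x,\bar y\in Z_{i+1}$ violate $(P_{i+1})$. Consider any pair $x\in\overline E\cap Z_i$, $y\in\overline{E^c}\cap Z_i$ with $x_N-y_N>L_{i+1}|x'-y'|$. By $(P_i)$ we have $M\varepsilon_i|x'-y'|\le\sigma_i$. Using $(P_i)$ again, and flatness, we obtain
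$$|x-y|\le2r_i/M,\qquad|x_N|,|y_N|\le\sigma_0. \tag{15}$$
We distinguish two cases by comparing
$$m=\mu((0,r_i])\qquad\text{and}\qquad\lambda=\int_{s>r_i}s^{-2}d\mu.$$

**Case A: $m\ge\varepsilon_i^{12}\lambda$.** Put $\xi=\varepsilon_i^6$. Then $m>0$ and $\Lambda\le\xi^{-2}m+\lambda\le2\xi^{-2}m$. By Lemma 2, $E$ is a minimizer for the normalized measure $m^{-1}\mu|_{(0,r_i]}$ with the forcing
$$G=\frac1m\Big(g-\int_{s>r_i}H_s[E]\,d\mu\Big),\qquad\text{and}\quad\operatorname{Lip}G\le C\xi^{-2}.$$
Let $q$ be a point of $\partial E$ on the segment $[\bar x,\bar y]$. Then $B_{2\xi}(q)\subset Z_i$.

We first bound $G$. Let $x$ maximize $x_N-|x'-q'|^2/\xi$ on $\overline E\cap Z_i$. By $(P_i)$,
$$|x'-q'|^2/\xi\le x_N-q_N\le L_i|x'-q'|+\sigma_i,$$
so $x\in B_\xi(q)$. In $B_{r_i}(x)$ the set $E$ lies below a paraboloid through $x$. Hence (6) gives $H_s[E](x)\ge-C/\xi$ for $s\le r_i$, and Lemma 4 gives $G(x)\ge-C/\xi$. The same argument for $E^c$ gives a point of $B_\xi(q)$ at which $G\le C/\xi$. Thus $|G|\le C/\xi$ on $B_\xi(q)$.

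Choose $R=c\xi$ so that $R|G|\le\eta_0^2$ on $B_R(q)$. By $(P_i)$, the set $E$ is $\eta_0$-flat in $B_R(q)$. Proposition 6 yields a unit vector $\nu$ such that $E$ is $(\tau/r_i)$-flat in $B_{r_i}(q)$ with normal $\nu$, where
$$\tau=Cr_i(r_i/\xi)^{1/2}=C\varepsilon_i^{1/2}\sigma_i.$$

It remains to control the tilt of $\nu$. If $|z|<r_i$ and $z\cdot\nu<-\tau$, then $q+z\in E$, and so
$$z_N\le L_i|z'|+\sigma_i. \tag{16}$$
If $\nu_N<1/2$, the vector $z=\frac{r_i}2(e_N-\nu)/|e_N-\nu|$ satisfies $z_N=-z\cdot\nu>r_i/4$, which contradicts (16). Hence $\nu_N\ge1/2$, and $p=-\nu'/\nu_N$ satisfies $|p|\le2$. If $p\ne0$, apply (16) with $z'=r_ip/(4|p|)$ and $z_N=p\cdot z'-3\tau$. This gives
$$|p|\le L_i+4(\sigma_i+3\tau)/r_i\le L_i+5\varepsilon_i\le L_{i+1}.$$
By (15), $\bar x$ and $\bar y$ lie in $B_{r_i}(q)$. So $(\bar x-\bar y)\cdot\nu\le2\tau$, and
$$\bar x_N-\bar y_N\le p\cdot(\bar x'-\bar y')+4\tau\le L_{i+1}|\bar x'-\bar y'|+\sigma_{i+1}.$$
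This contradicts the choice of $\bar x$ and $\bar y$.

**Case B: $m<\varepsilon_i^{12}\lambda$.** We double the variables, as in the theory of viscosity solutions [IL]. Let $(x,y)$ maximize
$$\Phi(x,y)=x_N-y_N-L_{i+1}\sqrt{|x'-y'|^2+\sigma_{i+1}^2}-\sigma_i\varepsilon_i^{-2}|x'-\bar x'|^2$$
on $(\overline E\cap Z_i)\times(\overline{E^c}\cap Z_i)$, and put $d=x-y$. Since $\Phi(\bar x,\bar y)\ge\sigma_{i+1}/2$, we obtain with $(P_i)$ that
$$e:=d_N-L_{i+1}|d'|\ge\sigma_{i+1}/2,\qquad|x'-\bar x'|\le\varepsilon_i. \tag{17}$$
In particular (15) holds, and $B_{2r_i}(x)\subset Z_i$. Define
$$\beta(z')=L_{i+1}\Big(\sqrt{|d'+z'|^2+\sigma_{i+1}^2}-\sqrt{|d'|^2+\sigma_{i+1}^2}\Big),$$
$$\omega(z')=\sigma_i\varepsilon_i^{-2}\big(|x'+z'-\bar x'|^2-|x'-\bar x'|^2\big).$$
The function $\beta$ is convex, with $\beta(0)=0$ and $|D^2\beta|\le C/\sigma_i$. Maximality says that
$$z_N-\tilde z_N\le\beta(z'-\tilde z')+\omega(z')\qquad\text{if }x+z\in\overline E\cap Z_i\text{ and }y+\tilde z\in\overline{E^c}\cap Z_i. \tag{18}$$
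Taking $\tilde z=0$ or $z=0$, we see that Lemma 4 applies to $E$ at $x$ and, after a reflection, to $E^c$ at $y$. With $T_s=H_s[E](x)-H_s[E](y)$ we get
$$\int T_s\,d\mu\le g(x)-g(y)\le C\varepsilon^2\Lambda|d|. \tag{19}$$
We now bound $T_s=2c_Ns^{-N-1}\big(|E\cap B_s(y)|-|E\cap B_s(x)|\big)$ from below.

*Short range.* We claim that
$$T_s\ge-C/\varepsilon_i\qquad\text{for }s\le r_i. \tag{20}$$
For $|z'|<s$ put
$$a(z')=\max\{z_N:x+z\in\overline E\cap Z_i\},\qquad b(z')=\min\{z_N:y+z\in\overline{E^c}\cap Z_i\},$$
and $u(z')=\max\{a(z')-\omega(z'),-\beta(-z')\}$. By (18) and the convexity of $\beta$,
$$a\le u+\omega,\qquad u\le b,\qquad-\beta(-z')\le u(z')\le\beta(z').$$
Thus $|u-u_0|\le Cs^2/\sigma_i$ for the linear function $u_0(z')=\nabla\beta(0)\cdot z'$. Writing $V(u)=|B_s\cap\{z_N<u(z')\}|$, we have
$$|E\cap B_s(x)|-|E\cap B_s(y)|\le V(u+\omega)-V(u)=\int_{\{|z'|<s,\ z_N<u(z')\}}\big(\chi_{B_s}(z+\omega(z')e_N)-\chi_{B_s}(z)\big)\,dz.$$
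By (17), $|\omega|\le3\sigma_is/\varepsilon_i$ on $B_s'$. So the integrand vanishes outside the shell $\big||z|-s\big|\le3\sigma_is/\varepsilon_i$.

Replacing $u$ by $u_0$ changes the integral by at most the volume of the intersection of this shell with a slab of width $Cs^2/\sigma_i$ about a hyperplane through $0$. That volume is at most
$$C\,\frac{\sigma_is}{\varepsilon_i}\cdot\frac{s^2}{\sigma_i}\cdot s^{N-2}=\frac{Cs^{N+1}}{\varepsilon_i}.$$
Since $V$ equals $|B_s|/2$ on every linear function, we also have $V(u_0+\omega)-V(u_0)\le C\sigma_i\varepsilon_i^{-2}s^{N+1}$. This proves (20).

*Long range.* Let $r_i<s\le1/4$, and let $j=j(s)\le i$ be the least index with $r_j\le s$. We claim that
$$T_s\ge s^{-2}\big(c\sigma_i+\varepsilon_j|d|\big). \tag{21}$$
If $j\ge1$, then $2s<2r_{j-1}\le\varepsilon_j^6$. By (17) and the definition of $R_j$, it follows that $B_{2s}(x)\subset Z_j$. This inclusion also holds for $j=0$.

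The function $v(z')=\max_{X\in\overline E\cap Z_j}(X_N-L_j|X'-z'|)$ is $L_j$-Lipschitz. Let $F$ be its subgraph. By $(P_j)$, both $(E\triangle F)\cap Z_j$ and $\partial E\cap Z_j$ lie in
$$S=\{|z_N-v(z')|\le\sigma_j\}.$$
Let $q\in\partial E\cap[x,y]$. We have $|d|\le s/20$ and $\sigma_j\le\varepsilon_js$. So each ball $B_s(y+td)$ with $0\le t\le1$ contains the graph of $v$ over $B'_{s/2}(q')$. Since $d_N>L_j|d'|$,
$$|F\cap B_s(y)|-|F\cap B_s(x)|=\int_0^1\int_{\{z':(z',v(z'))\in B_s(y+td)\}}(d_N-\nabla v\cdot d')\,dz'\,dt\ge cs^{N-1}(d_N-L_j|d'|).$$

Replacing $F$ by $E$ changes the left side by at most $|S\cap(B_s(x)\triangle B_s(y))|$. This symmetric difference is covered by the spheres $\partial B_\rho(q)$ with $|\rho-s|\le|d|$. On such a sphere, $S$ lies in the zone $|z_N-q_N|\le\rho/2$. In that zone $z_N-v(z')$ increases along meridians at rate at least $1/2$. So $S$ meets the sphere in area at most $C\sigma_js^{N-2}$. The error is therefore at most $C\varepsilon_j|d|s^{N-1}$, and
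$$T_s\ge s^{-2}\big(c(d_N-L_j|d'|)-C\varepsilon_j|d|\big),$$
with $c$ and $C$ independent of $M$. Now $L_{i+1}-L_j\ge M\varepsilon_j$, $|d|\le2|d'|+e$ and $M\varepsilon_j\le1$. Hence
$$d_N-L_j|d'|\ge e+M\varepsilon_j|d'|\ge\tfrac12e+\tfrac12M\varepsilon_j|d|.$$
We fix $M$ with $cM/2\ge C+1$. Then (21) follows from (17).

*The contradiction.* Put $W=\int_{s>r_i}s^{-2}\varepsilon_{j(s)}\,d\mu$. In the present case $m/\varepsilon_i<\varepsilon_i\sigma_i\lambda$. So (20) and (21) give
$$\int T_s\,d\mu\ge-Cm/\varepsilon_i+c\sigma_i\lambda+W|d|\ge W|d|.$$
For $r_i<s\le 1/4$ we have $s^{-2}\varepsilon_{j(s)}\ge\varepsilon\min\{s^{-2},\varepsilon^{-12}\}$. This is clear if $j(s)=0$, and otherwise it follows from $s\le\varepsilon_{j(s)}^6$. In addition, $\varepsilon^{-11}m\le\varepsilon_i\lambda\le W$. Together these two bounds give $\varepsilon\Lambda\le2W$. Since $d\ne0$ and $\Lambda>0$, this contradicts (19) for small $\varepsilon$.

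Both cases are impossible, so $(P_{i+1})$ holds. □

### 3.2 The Differentiable Case

In this subsection $x$ and $y$ denote points of $\mathbb R^{N-1}$. The difference quotients of $w$ will solve an equation of the form
$$\int s^{-N-1}\iint b_s(x,y)\,(v(x)-v(y))(\phi(x)-\phi(y))\,dx\,dy\,d\mu(s)=\int G\phi\,dx \tag{22}$$
for all Lipschitz $\phi$ with compact support in $B'_{1/2}$. The coefficients $b_s$ are measurable and symmetric, and they satisfy
$$\chi_{\{|x-y|<(1-L)s\}}\le b_s(x,y)\le\chi_{\{|x-y|<s\}},\qquad\int|b_s(x,y)-b_s(\bar x,y)|\,dy\le C_0s^{N-2}|x-\bar x|, \tag{23}$$
with a fixed $C_0=C_0(N)$. Put $\varrho(x)=\frac12\operatorname{dist}(x,\partial B'_{1/2})$ and
$$[v]^*=\sup\Big\{\varrho(x)^\gamma\,\frac{|v(x)-v(y)|}{|x-y|^\gamma}:\ x\in B'_{1/2},\ 0<|x-y|\le\varrho(x)\Big\}.$$
We estimate $[v]^*$ by the blow-up method of Simon [Sim]; see [Ser] for its use with nonlocal equations.

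**Lemma 10.** *Let $0<\gamma<1$. There are $L_*>0$ and $C_*$, depending only on $N$ and $\gamma$, with the following property. Let $\mu\ne0$ be finite, and let $v$ be bounded and Lipschitz on $\mathbb R^{N-1}$. If (22) and (23) hold with $L\le L_*$, then*
$$[v]^*\le C_*\big(\rho^{-\gamma}\|v\|_\infty+[G]^*/\Lambda(\rho)\big)\qquad\text{for all }0<\rho\le1.$$

*Proof.* Otherwise there are examples with $L_j\to0$, $[v_j]^*=1$ and
$$\rho_j^{-\gamma}\|v_j\|_\infty+[G_j]^*/\Lambda_j(\rho_j)\to0.$$

*Rescaling.* Choose $x_j,y_j$ at which the quotient in $[v_j]^*$ is at least $1/2$. Put $r_j=|x_j-y_j|$ and $R_j=\varrho(x_j)/r_j$. Then $4R_j^\gamma\|v_j\|_\infty\ge1$, so $R_j\rho_j\to\infty$. In particular $R_j\to\infty$, and $r_j\le\rho_j$ for large $j$. The functions
$$u_j(x)=R_j^\gamma\big(v_j(x_j+r_jx)-v_j(x_j)\big)$$
satisfy $|u_j(x)|\le|x|^\gamma$ everywhere, and $[u_j]_\gamma\le2$ on $B'_{R_j/4}$. A subsequence converges locally uniformly to a nonconstant $u$ with $[u]_\gamma\le2$.

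Conditions (23) are scale invariant. Denote the rescaled coefficients by $b_s^j$, and put
$$Q^j_s(u,\phi)=\max\{1,s^{-2}\}\,s^{1-N}\iint b_s^j(x,y)\,(u(x)-u(y))(\phi(x)-\phi(y))\,dx\,dy.$$
Let $\nu_j$ be the image of the probability measure $\Lambda_j(r_j)^{-1}\min\{s^{-2},r_j^{-2}\}\,d\mu_j$ under $s\mapsto s/r_j$. For Lipschitz $\phi$ supported in $B'_{R_j}$ with $\int\phi=0$, equation (22) becomes
$$\int Q_s^j(u_j,\phi)\,d\nu_j(s)=\int\tilde G_j\phi,\qquad\tilde G_j=\frac{R_j^\gamma\big(G_j(x_j+r_j\cdot)-G_j(x_j)\big)}{\Lambda_j(r_j)}. \tag{24}$$
Since $\Lambda_j(r_j)\ge\Lambda_j(\rho_j)$, we have $\tilde G_j\to0$ locally uniformly. We may assume that $\nu_j$ converges weakly to a probability measure $\nu$ on $[0,\infty]$.

*Two bounds.* Let $s\ge1$, and let $\phi$ have mean zero and support in $B_T'$. Then
$$Q_s^j(u_j,\phi)=2s^{1-N}\iint\phi(x)\Big(b_s^j(x,y)u_j(x)-\big(b_s^j(x,y)-b_s^j(0,y)\big)u_j(y)\Big)\,dy\,dx.$$
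So (23) and the growth of $u_j$ give
$$\Big|Q_s^j(u_j,\phi)-2|B_1'|\int u_j\phi\Big|\le C(T)(L_j+s^{\gamma-1})\|\phi\|_\infty. \tag{25}$$

Next let $\zeta\in C_c^\infty$. Subtract a constant from $u_j$ to obtain $\bar u_j$ with $\int\zeta^2\bar u_j=0$, and test (24) with $\phi=\zeta^2\bar u_j$. For $s>1$ use (25). For $s\le1$ use the identity
$$(u_j(x)-u_j(y))(\phi(x)-\phi(y))=\big((\zeta\bar u_j)(x)-(\zeta\bar u_j)(y)\big)^2-\bar u_j(x)\bar u_j(y)(\zeta(x)-\zeta(y))^2.$$
We obtain
$$\int_{(0,1]}Q_s^j(\zeta\bar u_j,\zeta\bar u_j)\,d\nu_j\le C(\zeta). \tag{26}$$

*The limit equation.* Let $\mathcal M_s\phi(x)$ be the mean of $\phi$ over $B_s'(x)$. Define
$$\mathcal L_s\phi=\max\{1,s^{-2}\}(\phi-\mathcal M_s\phi),\qquad\mathcal L_0\phi=-\frac{\Delta\phi}{2(N+1)},\qquad\mathcal L_\infty\phi=\phi.$$
Fix $\phi\in C_c^\infty$ with mean zero. The function $Q(s)=2|B_1'|\int u\,\mathcal L_s\phi$ is continuous on $[0,\infty]$; at $\infty$ this follows as in (25). We claim that
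$$\int|Q_s^j(u_j,\phi)-Q(s)|\,d\nu_j\to0.$$

On $(0,1]$, replace $b_s^j$ by $\chi_{\{|x-y|<(1-L_j)s\}}$. The difference of the two coefficients lies between $0$ and $b_s^j$, and it is supported where $(1-L_j)s\le|x-y|<s$. Take $\zeta=1$ on the unit neighbourhood of the support of $\phi$. By (26) and the Cauchy–Schwarz inequality, the integrated error is $O(L_j^{1/2})$. The new expression is $2|B_1'|(1-L_j)^{N+1}\int u_j\mathcal L_{(1-L_j)s}\phi$, which converges to $Q(s)$ uniformly.

On each interval $[1,S]$ the convergence is uniform by (23). On $[S,\infty)$ the difference is at most $C(\phi)S^{\gamma-1}+o(1)$ by (25). This proves the claim. With (24), it gives $\int Q\,d\nu=0$.

*A Liouville argument.* We finish by the method of Choquet and Deny [CD]. Let $\theta$ be a mollifier, $e$ a unit vector, and $U=\partial_e(u*\theta)$. Then $U$ and all its derivatives are bounded, and $\int\mathcal L_sU\,d\nu=0$ everywhere.

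Suppose that $A=\sup U>0$. Suitable translates of $U$ converge in $C^2_{\rm loc}$ to a solution $U_\infty\le A$ of the same equation with $U_\infty(0)=A$. At a maximum point every $\mathcal L_sU_\infty$ is nonnegative, so $\nu(\{\infty\})=0$. If $\nu((0,\infty))>0$, the set $\{U_\infty=A\}$ is open. Otherwise $U_\infty$ is harmonic. In both cases $U_\infty\equiv A$.

But $[u]_\gamma\le2$ implies $\int_0^TU_\infty(te)\,dt\le2T^\gamma$ for all $T$, a contradiction. Hence $\partial_e(u*\theta)\le0$ for all $e$ and $\theta$. So $u$ is constant, contrary to its construction. □

**Theorem 11.** *Let $0<\gamma<1$. There are $\varepsilon_\gamma\le\varepsilon_*$ and $C_\gamma$, depending only on $N$ and $\gamma$, with the following property. In the setting of Theorem 9, suppose that $\varepsilon\le\varepsilon_\gamma$ and $g\in C^{1,\gamma}(B_4)$. Suppose also that $D^2k$ is a measure of finite total variation $\Theta$ on $\{|z|>1/8\}$. Then $w\in C^{1,\gamma}(B'_{1/4})$, and on this ball*
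$$[\nabla w]_\gamma\le C_\gamma\Big(\varepsilon^{-5}+\frac{[\nabla g]_\gamma+\Theta}{\Lambda(\varepsilon^6)}\Big).$$

*Proof.* We make the reduction (14). The part of the kernel that is moved into the forcing has gradient $(1-\vartheta(|z|))Dk$. So $[\nabla g]_\gamma$ increases by at most $C(\Theta+\varepsilon^2\Lambda)$. It therefore suffices to treat the case (14) and to prove the estimate without $\Theta$.

Extend $w$ to $\mathbb R^{N-1}$ with the same Lipschitz constant $L\le C\varepsilon$. Integrating in the two vertical variables shows that energy differences between subgraphs are differences of
$$\frac12\iint\int k(x-y,\tau)\,|w(x)-w(y)-\tau|\,d\tau\,dx\,dy.$$
Let $\phi$ be Lipschitz with compact support in $B'_{3/4}$. Compare $E$ with the subgraph of $w+t\phi$ and differentiate at $t=0$. This gives
$$\int\iint\Big(\int_0^{w(x)-w(y)}k_s(x-y,\tau)\,d\tau\Big)(\phi(x)-\phi(y))\,dx\,dy\,d\mu(s)=\int g(x,w(x))\phi(x)\,dx.$$
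Dominated convergence applies because $\mu$ is finite and the integrals in $x,y$ are absolutely bounded, uniformly in $s$ and small $t$.

For $0<|h|<1/4$ put $v=(w(\cdot+h)-w)/|h|$ and $w_t=(1-t)w+tw(\cdot+h)$. Then $v$ is Lipschitz and $|v|\le L$. Subtracting the equation from its translate gives (22), with
$$b_s(x,y)=\int_0^1\chi_{B_s}\big(x-y,\,w_t(x)-w_t(y)\big)\,dt,\qquad G(x)=\frac1{c_N}\int_0^1\nabla g(x+th,w_t(x))\,dt\cdot\Big(\frac h{|h|},v(x)\Big).$$

The first condition in (23) is clear. For the second, let $\Delta_x(y)=|(x-y,w_t(x)-w_t(y))|$. Then $|\Delta_x-\Delta_{\bar x}|\le2|x-\bar x|$, and $\Delta_x$ increases at rate at least $1/2$ along rays from $x$. So, for $|x-\bar x|\le s$, the sets $\{\Delta_x<s\}$ and $\{\Delta_{\bar x}<s\}$ differ by measure at most $Cs^{N-2}|x-\bar x|$. For $|x-\bar x|>s$ this bound is trivial.

Finally, $[G]^*\le C\varepsilon^2\Lambda[v]^*+C[\nabla g]_\gamma$. Apply Lemma 10 with $\rho=\varepsilon^6$. Since $[v]^*$ is finite, it can be absorbed when $\varepsilon$ is small. We get $[v]^*\le C_\gamma(\varepsilon^{-5}+[\nabla g]_\gamma/\Lambda)$, uniformly in $h$. Let $h\to0$. □

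**Remark 12.** The conclusions of Theorems 9 and 11 cannot be improved. Let $k$ be smooth and supported in $B_{1/8}$, and let $E$ be the subgraph of any $w$ with small $W^{1,\infty}$ norm. The function $H=k*(1-2\chi_E)$ is smooth. So $g(x',x_N)=H(x',w(x'))$ is as regular as $w$ and has a small Lipschitz constant.

Put $\psi=x_N-w(x')$. For bounded $A\subset E$, antisymmetry gives
$$\int_Ag=\int_A\int_{A^c}k(X-Y)\operatorname{sgn}(\psi(Y)-\psi(X))\,dY\,dX\ge I(A,E^c)-I(A,E\setminus A).$$
The same holds for $E^c$, so $E$ is a minimizer with forcing $g$, as in the proof of Lemma 2. Thus Lipschitz forcing allows corners, and $C^{1,\gamma}$ forcing allows boundaries that are no better than $C^{1,\gamma}$. ∎

**Corollary 13.** *For $0<\gamma<1$ there are $\eta,C>0$, depending only on $N$ and $\gamma$, such that the following holds for every $q\in(0,1)$. Let $E$ be a minimizer in $B_4$ for $k=|z|^{-N-q}$ and $g=0$. If $E$ is $\eta$-flat in $B_4$, then $\partial E\cap B_{1/4}$ is given by a graph with $C^{1,\gamma}$ norm at most $C$.*

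*Proof.* Here $d\mu=c_N^{-1}(N+q)s^{-q}ds$. Uniformly in $q$, we have $\int_{s>1/8}s^{-2}d\mu+\Theta\le C$ and $\Lambda(\varepsilon^6)\ge c\varepsilon^{-6}$. So Theorems 9 and 11 apply with a fixed $\varepsilon=\varepsilon(N,\gamma)$. □

## 4 Level Sets of the Minimizers of the Energy Functionals

We return to the minimizers $f_n$ of $\mathcal F_n$ and write $E_n^t=\{f_n>t\}$.

**Theorem 14.** *Let $(\varphi_n)$ be any sequence of nonnegative radially nonincreasing functions satisfying (1). Let $f^\delta$ be bounded and locally Lipschitz in $\Omega$. Let $\Omega'\Subset\Omega$ and $L>0$.*

1. *Let $N\le7$. There are $r>0$, independent of the sequence $(\varphi_n)$, and $n_0$ with the following property. For all $n\ge n_0$, $t\in\mathbb R$ and $x\in\Omega'\cap\partial E_n^t$, the set $E_n^t$ coincides in $B_r(x)$, up to a null set, with a rotated subgraph of an $L$-Lipschitz function.*
2. *Suppose in addition that $f^\delta\in C^{1,\gamma}_{\rm loc}(\Omega)$ with $0<\gamma<1$, and that $\limsup_n|D^2k^{(n)}|(\{|z|>\rho\})<\infty$ for each $\rho>0$. Then $r$ and $n_0$ can be chosen so that these functions are bounded in $C^{1,\gamma}$, uniformly in $n$, $t$ and $x$.*
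3. *Let $N\ge8$ and $p>N-8$. For large $n$, the points of $\Omega'\cap\partial E_n^t$ near which $E_n^t$ is not a rotated $L$-Lipschitz subgraph can be covered by $C\ell_n^{-p}$ balls of radius $\ell_n$. Here $C$ is independent of $n$ and $t$.*

*Proof.* Fix $\varepsilon\le\varepsilon_*$ so that Theorem 9 gives Lipschitz constant at most $L$. For assertion 2, also take $\varepsilon\le\varepsilon_\gamma$. If $\kappa$ is small, every $\kappa$-admissible set satisfies (13), because $\Lambda(\varepsilon^6)\ge1/2$.

Only the levels $|t|\le\|f^\delta\|_\infty$ matter. By (1), (2) and the bounds behind (3), $k^{(n)}*\chi_{\Omega^c}\to0$ in $W^{1,\infty}_{\rm loc}(\Omega)$. So Lemma 1 and (2) give, for each $\kappa$, a number $r_0>0$ independent of the kernels such that, for large $n$,
$$(E_n^t-x)/\rho\ \text{ is }\kappa\text{-admissible whenever }\operatorname{dist}(x,\Omega')\le2r_0\text{ and }2\ell_n/\kappa\le\rho\le r_0. \tag{27}$$

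Let $N\le7$. For small $\kappa$, every $\kappa$-admissible $E$ with $0\in\partial E$ is $\varepsilon^{11}$-flat in $B_4$. Indeed, by Lemma 8 and Theorem 7(3), a sequence of counterexamples with $\kappa\to0$ would subconverge to a half-space with $0$ on its boundary. The last assertion of Lemma 8 would then give the flatness. Assertions 1 and 2 now follow from (27) with $\rho=r_0$ and from Theorems 9 and 11, with $r=r_0/4$.

Let $N\ge8$, and let $\Sigma(E)$ be the set of boundary points near which $E$ is not a rotated $L$-Lipschitz subgraph. We claim that, for small $\kappa$ and $\kappa$-admissible $E$, the set $\Sigma(E)\cap B_1$ is covered by finitely many balls with centres in $\overline{B_1}$ and radii $\rho_l\in[\kappa,1/2]$ satisfying $\sum\rho_l^p\le1$.

Otherwise take counterexamples $E_j$ with $\kappa_j\to0$, and a limit $E$ as in Lemma 8. By Theorem 7(3), the singular points of $\partial E$ in $\overline{B_1}$ are covered by finitely many open balls with centres in $\overline{B_1}$, radii at most $1/2$ and $\sum\rho_l^p\le1$. For large $j$ there is $x_j\in\Sigma(E_j)\cap B_1$ outside these balls. A subsequence of $(x_j)$ converges to a smooth point of $\partial E$. By Lemma 8, $E_j$ is then $\varepsilon^{11}$-flat in $B_{4\rho}(x_j)$ for some fixed $\rho>0$ and all large $j$. After rescaling, Theorem 9 gives $x_j\notin\Sigma(E_j)$. This contradiction proves the claim.

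Cover $\Omega'$ by finitely many balls of radius $r_0$ centred in $\Omega'$. Using the claim and (27), repeatedly replace each ball of radius at least $2\ell_n/\kappa$ by smaller ones. The centres move by at most $2r_0$ in total, and the sum of the $p$-th powers of the radii does not increase. The final radii lie in $[2\ell_n,2\ell_n/\kappa)$, which gives assertion 3. □

**Corollary 15.** *Let $N\le7$, and let $(\varphi_n)$ and $f^\delta$ be as in Theorem 14. Let $t$ satisfy $|\{f=t\}|=0$, and put $E^t=\{f>t\}$. Suppose that $x_n\in\partial E_n^t$ converge to $x\in\Omega$, and that $E_n^t$ has an outer normal $\nu_n$ at $x_n$. Then $x\in\partial E^t$, and $\nu_n$ converges to the outer normal $\nu(x)$ of $E^t$.*

*Moreover, for each open $\Omega'\Subset\Omega$ we have $f_n\in BV(\Omega')$ for large $n$, and*
$$\int\phi\,d|Df_n|\to\int\phi\,d|Df|\qquad\text{for all }\phi\in C_c(\Omega').$$

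*Proof.* By [PS] and the uniqueness of $f$, we have $f_n\to f$ in $L^1(\Omega)$. Hence $E_n^t\to E^t$ in measure. Fix $L$. The graphs given by Theorem 14(1) at the points $x_n$ subconverge, together with their axes, to an $L$-Lipschitz graph through $x$ that describes $E^t$. Since $\partial E^t\cap\Omega$ is $C^1$ [Mag], it follows that $\limsup|\nu_n-\nu(x)|\le2L$. As $L$ is arbitrary, the first part follows.

Extend $\nu$ to a bounded continuous field $X$ on $\Omega$. By Theorem 14(1), the perimeters of $E_n^t$ in $\Omega'$ are bounded uniformly in $t$ and in large $n$. The first part therefore gives
$$\int\phi\,d|D\chi_{E_n^t}|=-\int\phi X\cdot dD\chi_{E_n^t}+o(1)\ \longrightarrow\ -\int\phi X\cdot dD\chi_{E^t}=\int\phi\,d|D\chi_{E^t}|.$$
Integrate in $t$, using the coarea formula and dominated convergence. □

The kernel condition in Theorem 14(2) holds whenever the supports of $\varphi_n$ shrink to the origin, and also for rescaled Gaussians. In particular it holds for the planar kernels $\varphi_n=\frac{n^2}\pi\chi_{B_{1/n}}$ of [PS]. For these kernels and $C^{1,\gamma}$ data, the interior level lines of the filtered image are $C^{1,\gamma}$ curves for large $n$, with bounds independent of $n$.
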